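# The exact fine-resolution limit of radar tracking and trajectory control in clutter with geometry-dependent target measurement uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Cramér–Rao lower bounds (PCRLBs) are used to predict tracking accuracy in clutter and to steer radars, but they do not give the error that the best tracker and controller achieve. This paper determines that error in a fine-resolution limit. One planar nearly-constant-velocity target is observed in Poisson clutter by a bistatic radar whose detection probability and error covariance depend on the geometry. The transmitter is fixed, the receiver has bounded speed and acceleration, and the field of view is compact and excludes the direction of the transmitter. Scan rate and resolution are refined together, with fixed clutter per cell and fixed process noise per scan in cell units. We construct a critical detection probability that is continuous in the geometry. For all but countably many transmit powers, the minimum mean square error over all feedback policies converges to that of a noiseless, clutter-free sensor. This sensor sees the target wherever the detection probability exceeds the critical value, and sees nothing elsewhere. As consequences, the PCRLB can tend to zero while no policy asymptotically improves on the prior, and the receiver is surrounded by a blind zone that no transmit power removes.

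## I. Introduction

The recursive PCRLB [2] accounts for clutter through an information reduction factor [3]. Shi et al. [1] observed that both the detection probability and the measurement error covariance depend on the target-to-radar (T2R) geometry. They derived an improved bound (IPCRLB) for this geometry-dependent target measurement uncertainty, and steered a bistatic receiver by minimizing its trace. The bound stands in for the quantity of real interest, which is the least mean square error (MSE) attainable by any tracker together with any receiver control.

There is good reason to doubt that a local bound describes this quantity. Some targets cannot be told from clutter at all [4]. Phase transitions in Bayesian tracking have been studied by simulation and statistical physics [5]–[7], where the posterior is identified with a directed polymer. For homogeneous lattice polymers, Junk and Lacoin proved that the transition is sharp [8], [9]. For simple random walk in dimension $d\ge3$, they also showed that the critical moment of the partition function has order $1+2/d$ at the transition and strictly larger order below it [10].

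Those theorems concern a medium whose law is fixed in advance and is the same everywhere. A controlled radar has nonlinear measurements, and its target moves between favorable and unfavorable geometries. The law of each scan also depends on earlier scans through the controller, so a threshold for fixed geometries need not bind a feedback policy. Work on nonmyopic control with state-dependent noise, such as [11], optimizes a covariance recursion and does not address this threshold.

This paper treats the controlled problem under Assumptions 1–3 below. Its three main contributions are as follows.

- We define a critical detection probability $P_c$ for each T2R geometry, as the point beyond which the $5/4$-th moment of the track likelihood ratio grows exponentially. We bound it explicitly and prove that it is continuous (Theorem 1).
- We prove that, for all but countably many transmit powers, the optimal closed-loop MSE converges to that of an ideal sensor with coverage $\{P_d>P_c\}$ (Theorem 2). An all-or-nothing sensor law, of the kind postulated in search theory [12], is thus derived from the model of [1].
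- We locate a blind zone around the receiver, to within a factor of four at high power. Approaching the target can improve every measure of uncertainty used in [1] and still take the target out of coverage.

The main tool is a criterion for invisibility that involves only a bounded number of scans, and therefore survives nonlinearity and feedback. Its proof uses size-biasing [14] and fractional moments in the manner of [15]. The use of rare likelihood spikes for detection is due to [8], [9], and $5/4$ is the counterpart of their $1+2/d$. Proposition 1 is an analogue of moment estimates in [10]. We prove it by complex interpolation [17] of a noise operator; noise operators were applied to polymers in [13].

Section II formulates the model, and Section III constructs $P_c$. Section IV treats trajectory control, Section V discusses three cases, and Section VI concludes. The longer proofs are in the appendices.

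## II. Geometry-dependent target measurement uncertainty

### A. Bistatic radar model

The target state $x=(x^{\rm p},x^{\rm v})\in\mathbb R^4$ obeys $dx^{\rm p}=x^{\rm v}dt$, $dx^{\rm v}=dw$ on $[0,1]$. Here $w$ is a standard planar Brownian motion and $x(0)$ is an independent nondegenerate Gaussian vector.

The transmitter is at the origin, and the receiver state is $r=(r^{\rm p},r^{\rm v})$. Put $R_T=|x^{\rm p}|$ and $R_R=|x^{\rm p}-r^{\rm p}|$. Let $\beta$ be the bistatic angle, and let $\theta\in(0,2\pi)$ be the direction of arrival, measured from the direction of the transmitter. The normalized measurement function $h(x,r)=(h^{\rm p},h^{\rm v})$ is

$$h^{\rm p}=\Big(\frac{R_T+R_R}{\sigma_d},\ \frac{\theta}{\sigma_\theta}\Big),\qquad h^{\rm v}=\frac{\dot R_T+\dot R_R}{\sigma_v},\tag{1}$$

with positive constants $\sigma_d,\sigma_\theta,\sigma_v$. As in [1], the signal-to-noise ratio (SNR) and detection probability are

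$$\Psi=\frac{\vartheta^4}{(R_TR_R)^2},\qquad P_d=\chi(x,r)\,P_{\rm FA}^{1/(1+\Psi)}.\tag{2}$$

The constant $\vartheta>0$ sets the transmit power, and $P_{\rm FA}\in(0,1)$. The added factor $\chi$ describes the field of view.

**Assumption 1:** The admissible receiver paths form a nonempty set $\mathcal R$ of maps $[0,1]\to\mathbb R^4$ with a common initial value and a common Lipschitz constant.

**Assumption 2:** The function $\chi:\mathbb R^8\to[0,1]$ is Lipschitz and has compact support $\mathcal K$. On $\mathcal K$, we have $r^{\rm p}\ne0$, and the target lies off the closed ray from the receiver through the transmitter.

Off this ray $h$ is smooth. The map $x^{\rm p}\mapsto h^{\rm p}$ is injective there, since bistatic range increases strictly along each bearing. Write $H^{\rm p}=\partial h^{\rm p}/\partial x^{\rm p}$, $H^{\rm v}=\partial h^{\rm v}/\partial x^{\rm v}$ and $H=\operatorname{diag}(H^{\rm p},H^{\rm v})$. Then

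$$|\det H^{\rm p}|=\frac{2\cos^2(\beta/2)}{R_R\sigma_d\sigma_\theta}>0,\qquad |H^{\rm v}|=\frac{2\cos(\beta/2)}{\sigma_v}.\tag{3}$$

By compactness,

$$|h^{\rm p}(x,r)-h^{\rm p}(x',r)|\ge c\,|x^{\rm p}-x'^{\rm p}|\quad\text{for }(x,r),(x',r)\in\mathcal K.\tag{4}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences.

### B. Fine-resolution regime

**Assumption 3:** Scans are taken at times $k/N$, $1\le k\le N$. Scan $Z_k$ contains Poisson clutter of fixed intensity $\lambda>0$ on $\mathbb R^3$. With probability $P_d$ it also contains one unlabelled target return

$$z=D_Nh(x,r)+\Psi^{-1/2}w_k,\qquad D_N=\operatorname{diag}(N^{3/2},N^{3/2},N^{1/2}),\tag{5}$$

where $w_k$ is standard Gaussian. All sources of noise are independent, and $N\to\infty$.

A *policy* gives an estimate $\hat x(t)$ and a receiver state $r(t)$ as measurable functions of an independent random seed and the data up to time $t$. We require $r\in\mathcal R$ for every input. By continuity, $r(k/N)$ is determined before scan $k$.

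Let $S_N=\operatorname{diag}(N^{3/2}I_2,N^{1/2}I_2)$. The state in cell units, $X_k=S_Nx(k/N)$, is a Gaussian chain whose transitions do not depend on $N$. Its transition matrix, $t$-step covariance and $t$-step density are

$$F=\begin{bmatrix}1&1\\0&1\end{bmatrix}\otimes I_2,\quad \Sigma_t=\begin{bmatrix}t^3/3&t^2/2\\t^2/2&t\end{bmatrix}\otimes I_2,\quad K_t(u,v)=c_*t^{-4}e^{-I_t(u,v)}.\tag{6}$$

Here $c_*=3/\pi^2$, and $I_t(u,v)$ is the least value of $\frac12\int|\text{acceleration}|^2$ over paths from $u$ to $v$ in time $t$. Time reversal gives $K_t(u,v)=K_t(\bar v,\bar u)$, where $\bar u=(u^{\rm p},-u^{\rm v})$.

Thus the scan-to-scan association problem keeps its difficulty while the scene grows to contain many cells. Suppose $(x,r)$ and $(x',r)$ lie within a small distance $\delta$ of a point $y$ in or near $\mathcal K$. The mean value theorem gives

$$\big|D_N[h(x',r)-h(x,r)]-H(y)S_N(x'-x)\big|\le C(\delta+N^{-1})\,|S_N(x'-x)|.\tag{7}$$

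Let $\mathbb E$ and $\|\cdot\|_p$ refer to clutter-only scans, and let $\mathsf E$ average over target paths. Let $g_\Psi$ be the density of $\mathcal N(0,I_3/\Psi)$. A target with detection probability $a$ and mean return $m$ gives the likelihood ratio

$$\Lambda_k=1-a+\frac a\lambda\sum_{z\in Z_k}g_\Psi(z-m).\tag{8}$$

For two parameter sets, the Poisson covariance formula gives

$$\mathbb E(\Lambda_k-\Lambda'_k)^2=\lambda^{-1}\int\big(ag_\Psi(z-m)-a'g_{\Psi'}(z-m')\big)^2dz.\tag{9}$$

Write $\Lambda_k(u)$ for (8) when $X_k=u$, and let $\mathcal F_k$ be generated by the seed and the first $k$ scans. The same formula and (4) give, for every policy and every $N$,

$$\mathbb E[\Lambda_k(u)\mid\mathcal F_{k-1}]=1,\qquad \mathbb E[\Lambda_k(u)\Lambda_k(v)\mid\mathcal F_{k-1}]\le1+c_1e^{-c_2|u^{\rm p}-v^{\rm p}|^2}.\tag{10}$$

## III. Critical detection probability of a T2R geometry

### A. Derivation of the critical value

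A *frozen geometry* is a pair $\gamma=(H,\Psi)$, with $H$ block diagonal as above, $H^{\rm p}$ invertible and $\Psi>0$. The frozen model uses (8) with constant $a\in[0,1]$, constant $\Psi$ and $m=HX_k$. For a set of scans $A\subset\{1,\dots,n\}$, define

$$W_n(A)=\mathsf E\Big[\prod_{k\in A}\Lambda_k(X_k)\Bigm|X_0=0\Big],\qquad B_n(A)=\mathsf E\Big[\prod_{k\in A}\Lambda_k(X_k)\Bigm|X_0=X_n=0\Big].\tag{11}$$

We omit $A$ when it contains all scans. The following facts hold for both $B_n$ and $W_n$, with $1\le p\le2$.

- **(F1)** The law under clutter does not depend on the prescribed end states. Changing them adds a deterministic path to $X$, and each scan is translation invariant.
- **(F2)** Deleting $k$ from $A$ amounts to averaging over scan $k$. By the inequalities of Jensen and Minkowski, this cannot increase the $L^p$ norm, and it divides the norm by at most $\|\Lambda_k\|_2$.
- **(F3)** The norms are nondecreasing in $a$ and $\Psi$. Indeed, replacing $a$ by $ua$ amounts to averaging over a random set that retains each scan with probability $u$. Adding independent Gaussian noise to every point preserves the clutter law, lowers $\Psi$, and replaces a likelihood ratio by its conditional expectation.

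**Lemma 1.** *The limit $f_p(a,\gamma)=\lim n^{-1}\log\|B_n\|_p\ge0$ exists and is jointly continuous in $(p,a,\gamma)$. It is also the growth rate of $\|W_n\|_p$. For integers $1\le s\le n/2$,*

$$\|B_n([s,n-s])\|_p\le(2n/s)^4e^{nf_p}.\tag{12}$$

*Proof.* Conditioning on $X_n$ and using (F1) gives $\|B_{n+m}\|_p\le\|B_n\|_p\|B_m\|_p$. So the limit exists and equals the infimum. It is nonnegative because $\mathbb EB_n=1$.

Concatenating paths gives $I_{2s}(u,v)\le I_s(u,0)+I_s(0,v)$, and hence

$$K_{2s}(u,v)\ge c_*^{-1}(s/2)^4K_s(u,0)K_s(0,v).$$

Let $A$ be the $n$-periodic extension of $[s,n-s]$ to $[0,jn]$. Applying this inequality across each interior gap gives

$$K_{jn}(0,0)B_{jn}(A)\ge\big(c_*^{-1}(s/2)^4\big)^{j-1}(c_*n^{-4})^j\prod_{i=1}^jB^{(i)},$$

where the $B^{(i)}$ are independent copies of $B_n([s,n-s])$. Take norms and $j$-th roots, use (F2), and let $j\to\infty$. This proves (12).

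With $s=1$, (12) shows that $n^{-1}\log\|B_n\|_p\to f_p$ locally uniformly. Each term is continuous by (9), so $f_p$ is continuous. Finally, $\|W_n\|_p\le\|B_n\|_p$ by (F1), and $B_n\le n^4\Lambda_n(0)W_{n-1}$ by (6). ∎

Define the *critical detection probability*

$$P_c(\gamma)=\max\{a\in[0,1]:f_{5/4}(a,\gamma)=0\}.\tag{13}$$

The exponent $1+\frac14$ reflects the state-space volume $t^4$ in (6).

**Lemma 2.** *Let $G=\sum_{t\ge1}\det[4\pi(H\Sigma_tH^T+I_3/\Psi)]^{-1/2}$, which is finite. Let $\Xi$ be the steady-state innovation covariance of the Kalman filter for $\gamma$, without clutter or missed detections. Then*

$$\min\{1,\sqrt{\lambda/G}\}\le P_c\le\Big[(5/4)^6\lambda\sqrt{\det(2\pi\Xi)}\Big]^{1/5}.\tag{14}$$

*Proof.* Let $\Delta$ be the difference of two independent target paths. Then

$$\mathbb EW_n^2=\mathsf E\prod_k\big(1+a^2\lambda^{-1}g_{\Psi/2}(H\Delta_k)\big).$$

Expanding and conditioning successively bounds this by $\sum_j(a^2G/\lambda)^j$. This gives the lower bound.

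Let $\phi_n$ be the joint Gaussian density of $n$ target returns. Then $W_n\ge(a/\lambda)^n\sum\phi_n(z_1,\dots,z_n)$, where the sum is over $z_k\in Z_k$. Consequently

$$\mathbb EW_n^p\ge(a^p\lambda^{1-p})^n\int\phi_n^p=\prod_{k\le n}\Big[a^p\lambda^{1-p}p^{-3/2}\det(2\pi\Xi_k)^{(1-p)/2}\Big],$$

where the innovation covariances $\Xi_k$ converge to $\Xi$. Take $p=5/4$. ∎

### B. A finite-window criterion for invisibility

Below $P_c$, a moment of order strictly above $5/4$ grows more slowly than every power of $n$. The proof is in Appendix A.

**Proposition 1.** *Let $\Gamma$ be a compact set of frozen geometries and let $0<\rho_0<1$. There is $q\in(5/4,2)$ such that*

$$\sup\{\|B_n\|_q:\gamma\in\Gamma,\ a\le\rho_0P_c(\gamma)\}=n^{o(1)}.$$

The next result converts a bound on $\ell$ scans into a bound on arbitrarily many. It assumes neither linear measurements nor independent factors $\Lambda_k$. The proof is in Appendix B.

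**Proposition 2.** *Let $\Lambda_k(\cdot)\ge0$ be adapted random fields satisfying (10). There are $c_0,C>0$, depending only on $c_1,c_2$, with the following property.*

*Let $q\in(5/4,2]$, and put $\sigma(\ell)=\sum_{t\ge\ell}t^{-4(q-1)}$. Let $\ell\le s\le n/2$, and suppose $\Lambda_k\equiv1$ outside $[s,n-s]$. Suppose that $b\,\sigma(\ell)\le c_0$ and that*

$$\mathbb E\Big[\Big(\mathsf E\Big[\prod_{t<k<t+\ell}\Lambda_k(X_k)\Bigm|X_t=u,\ X_{t+\ell}=v\Big]\Big)^q\Bigm|\mathcal F_t\Big]\le b$$

*for all $t\in[s,n-s]$ and all $(u,v)$ in a Borel set $\mathcal D$.*

*Let $\mathcal G$ be the event that $(X_t,X_{t+\ell})\in\mathcal D$ for all $0\le t\le n-\ell$. Then, for any end states, $L=\mathsf E[1_{\mathcal G}\prod_k\Lambda_k(X_k)\mid X_0,X_n]$ satisfies*

$$\mathbb EL^q\le1+C\big(s^{-2}+b\,\sigma(s)\big).\tag{15}$$

**Theorem 1.** *The function $P_c$ is positive and continuous on the set of frozen geometries.*

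*Proof.* Positivity follows from Lemma 2. Upper semicontinuity follows from the continuity of $f_{5/4}$.

For lower semicontinuity, let $a<P_c(\gamma)$. The frozen models near $\gamma$ satisfy (10) with common constants. Take $q$ from Proposition 1. Since $\sigma(\ell)$ decays as a power of $\ell$, some $\ell$ satisfies $b\,\sigma(\ell)\le c_0$ with $b=2\|B_\ell\|_q^q$.

By (9) and (F2), the window bound holds with this $b$ at every nearby $\gamma'$, for $\mathcal D=\mathbb R^8$. Proposition 2 bounds $\|B_n([\ell,n-\ell])\|_q$ uniformly in $n$. By (F2), $\|B_n\|_q$ is bounded as well. Hence $a\le P_c(\gamma')$. ∎

### C. The two regimes of the controlled radar

Define the *detection margin*

$$\mu(x,r)=\frac{P_d(x,r)}{P_c(H(x,r),\Psi(x,r))}\tag{16}$$

on $\mathcal K$, and set $\mu=0$ elsewhere. By Theorem 1, $\mu$ is uniformly continuous.

We will use the following elementary comparison, for fixed $1<q\le2$:

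$$e_q(w):=|1+w|^q-1-q\operatorname{Re}w\asymp\min\{|w|^2,|w|^q\},\qquad w\in\mathbb C.\tag{17}$$

It follows from Taylor's theorem at zero, strict convexity, and the behavior at infinity.

**Proposition 3 (invisibility under feedback).** *Fix $\varepsilon\in(0,1)$, and replace $P_d$ on $\mathcal K$ by $\tilde P_d=\min\{P_d,(1-\varepsilon)P_c\}$. There are constants $\ell,C$ and a sequence $\eta(s)\to0$ such that the following holds for all large $N$ and every policy.*

*Take a stretch of steps, relabelled $0,\dots,n$, and suppress target returns outside $[s,n-s]$, where $\ell\le s\le n/2$. Condition on the seed, the earlier scans, $X_0$ and $X_n$. The scans of the stretch are then within total variation distance $C\sqrt{\eta(s)+g}$ of pure clutter. Here $g$ is the conditional probability that, somewhere in the stretch,*

$$|S_N^{-1}X_t|>\log N\quad\text{or}\quad|X_{t+\ell}-F^\ell X_t|>N^{1/8}.$$

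*Proof.* Apply Proposition 1 to the geometries of $\mathcal K$, with $\rho_0=1-\varepsilon$. Choose $\ell$ so that $b=2\sup\|B_\ell\|_q^q$ satisfies $b\,\sigma(\ell)\le c_0$. Let

$$\mathcal D=\{(u,v):|S_N^{-1}u|\le\log N,\ |v-F^\ell u|\le N^{1/8}\}.$$

We verify the window bound of Proposition 2. Write the bridge from $u$ to $v$ as $M_i+Y_i$. The mean satisfies $|M_i-F^iu|\le CN^{1/8}$, and the law of $Y$ does not depend on $N$. Let $r_i$ be the receiver state at step $i$ of the window, and put $y=(S_N^{-1}u,r_0)$.

For bounded $Y$, Assumption 1 shows that the target–receiver pair stays within $o(1)$ of $y$, uniformly over policies and $\mathcal D$. If $y$ is outside a small fixed neighborhood of $\mathcal K$, all factors therefore equal 1.

Otherwise, recenter scan $i$ at $D_Nh(S_N^{-1}M_i,r_i)$. This vector is determined by earlier scans. Under $\mathbb E$, the recentered scans are therefore still independent Poisson processes, independent of the past. By (7), the mean return is $H(y)Y_i+o(1)$. The other parameters are $\Psi(y)+o(1)$ and $\tilde P_d(y)+o(1)$.

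Replace the factors one at a time by the frozen factors at $y$. By (9) and (10), the product changes by $o(1)$ in conditional $L^2$. Unbounded $Y$ are handled by dominated convergence, since (10) bounds each product in $L^2$. The frozen window has $q$-th moment at most $b/2$ by (F2). So the window bound holds for large $N$.

The likelihood ratio of the stretch is $L+L'$, where $L$ is as in Proposition 2, $L'\ge0$ and $\mathbb EL'=g$. Put $\eta(s)=C(s^{-2}+b\,\sigma(s))$. Then (15) gives $\mathbb Ee_q(L-1)\le\eta(s)+2g$. By (17), $\mathbb E|L+L'-1|\le C\sqrt{\eta(s)+g}$. ∎

Above the critical value, the target can be found without an existing track. The proof is in Appendix C.

**Proposition 4 (acquisition).** *Fix $\varepsilon>0$ and $t\in(0,1]$. There are positive numbers $\delta_N\to0$ and a randomized statistic $\check x\in\mathbb R^4\cup\{\varnothing\}$ of the scans and receiver states in $[t-o(1),t]$. Uniformly over policies, with probability tending to one:*

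1. *if $\check x\ne\varnothing$, then $|\check x-x(t)|\le\delta_N$;*
2. *if $\mu(x(t),r(t))\ge1+\varepsilon$, then $\check x\ne\varnothing$.*

## IV. Application to radar trajectory control

The optimal closed-loop error is

$$V_N(\vartheta)=\inf_{\text{policies}}\ \mathrm E\int_0^1|\hat x(t)-x(t)|^2dt.\tag{18}$$

An *ideal sensor* with Borel coverage $\mathcal C\subset\mathbb R^8$ is sampled at times $j/M$, $1\le j\le M$. It reports $x$ exactly when $(x,r)\in\mathcal C$, and reports nothing otherwise. Let $V[\mathcal C]$ be the infimum of the cost in (18) over $M$ and over policies for this sensor, with the same set $\mathcal R$. Enlarging $\mathcal C$ cannot increase $V[\mathcal C]$, because reports can be discarded.

Write $\mu_\vartheta$ for the margin at power parameter $\vartheta$, and put

$$\mathcal C_\vartheta=\{\mu_\vartheta>1\}=\{(x,r)\in\mathcal K:P_d>P_c\},\qquad V(\vartheta)=V[\mathcal C_\vartheta].$$

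**Theorem 2.** *Under Assumptions 1–3, $V$ is nonincreasing, and for every $\vartheta>0$,*

$$\lim_{\vartheta'\downarrow\vartheta}V(\vartheta')\le\liminf_{N\to\infty}V_N(\vartheta)\le\limsup_{N\to\infty}V_N(\vartheta)\le V(\vartheta).\tag{19}$$

*In particular, $V_N(\vartheta)\to V(\vartheta)$ for all but countably many $\vartheta$.*

*Proof.* Let $\vartheta'>\vartheta$. By (2), compactness and (F3), $\mu_{\vartheta'}\ge(1+c)\mu_\vartheta$ for some $c>0$. Hence $V$ is nonincreasing, and $\{\mu_\vartheta>1-3\varepsilon\}\subset\mathcal C_{\vartheta'}$ for small $\varepsilon$. From now on, $\mu=\mu_\vartheta$.

Let $\Pi$ be projection onto a large ball. Replacing $\hat x$ by $\Pi\hat x$ increases the root of the cost by at most $(\mathrm E\int|\Pi x-x|^2)^{1/2}$. This is arbitrarily small, uniformly in $N$ and in the policy. We may therefore restrict all estimates to a fixed ball.

*Upper bound.* Fix $M$ and a nearly optimal ideal policy for $\mathcal C_\vartheta$. By fixing its seed, we may take it to be deterministic. Its estimate is a bounded measurable map $\Phi$ from the samples $x_j=x(j/M)$ into $L^2([0,1];\mathbb R^4)$.

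Let $\Phi_\varepsilon$ be the corresponding map when the same policy receives reports only from $\{\mu>1+2\varepsilon\}$. There are finitely many samples, so $\Phi_\varepsilon=\Phi$ at each argument once $\varepsilon$ is small enough. The costs therefore converge as $\varepsilon\to0$.

Partition $\mathbb R^4$ into cubes of side $\sqrt{\delta_N}$. At each time $j/M$, the real radar proceeds as follows.

- Step 1: compute the statistic $\check x_j$ of Proposition 4.
- Step 2: if $\check x_j\ne\varnothing$, replace it by a uniform random point of its cube.
- Step 3: report this point to the ideal policy if its margin at the current receiver state exceeds $1+2\varepsilon$. Otherwise report nothing.
- Step 4: use the receiver motion and the estimate that the ideal policy returns.

Let $x_j'$ result from applying Step 2 to the true $x_j$, with the same random offset. Since $x_j$ has a Gaussian density, it is within $\delta_N$ of a cube boundary with probability $o(1)$. Proposition 4 and the uniform continuity of $\mu$ show that the output equals $\Phi_\varepsilon(x'_1,\dots,x'_M)$ with probability tending to one.

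Now $x'_j-x_j\to0$, and the joint law of the $x'_j$ converges to that of the $x_j$ in total variation. Approximating $\Phi_\varepsilon$ by continuous maps shows that the output converges in probability to $\Phi_\varepsilon(x_1,\dots,x_M)$. The estimates are bounded, so the costs converge. Letting $\varepsilon\to0$ proves the upper bound.

*Lower bound.* Fix $\varepsilon<1/3$ such that $1-2\varepsilon$ is not an atom of $\mu(x(0),r(0))$. We show that an ideal sensor with coverage $\{\mu>1-3\varepsilon\}$ can imitate any radar policy.

Fix large integers $J$ and $s$. Put $\tau_0=1-s$ and $\tau_J=N+s$. For $0<j<J$, choose $\tau_j$ independently and uniformly from

$$\{\lfloor jN/J\rfloor+2si:0\le i<\sqrt N\}.$$

Extend the target, with the same dynamics, to $[-s/N,1+s/N]$. This is possible for large $N$ because $x(0)$ is nondegenerate. Keep $r$ constant outside $[0,1]$.

Call the stretch from $\tau_j$ to $\tau_{j+1}$ *dark* if the margin at step $\tau_j$ is at most $1-2\varepsilon$. Each stretch lasts at most $2/J$ for large $N$. By uniform continuity of $\mu$ and Assumption 1, there is an event $\mathcal E$, depending only on the target, on which the margin changes by less than $\varepsilon$ in every stretch, for every receiver path. Its probability tends to one as $J\to\infty$, uniformly for large $N$.

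We modify the radar in four steps.

(a) *Suppress the target return whenever $|k-\tau_j|<s$ for some $j$.* Choose $\bar a\in(0,1)$ with $P_d\le\bar a$. Generate each detection from two coins, with success probabilities $\bar a$ and $P_d/\bar a$. The first coins are independent and identically distributed.

Force these coins to fail on the block around $\tau_j$. After averaging over $\tau_j$, their law has a density equal to the average of $\lceil\sqrt N\rceil$ independent copies of

$$(1-\bar a)^{-(2s-1)}\,1\{\text{all coins of a block fail}\}.$$

This average tends to 1 in $L^1$. The cost is a function of the target, the seed and the scans, so it changes by $o(1)$.

(b) *Use $\tilde P_d$ in dark stretches.* On $\mathcal E$ this changes nothing.

(c) *Delete all target returns in dark stretches.* Condition on the skeleton $(\tau_j,X_{\tau_j})_j$. The pieces of the target path are then independent bridges. Whether a stretch is dark is determined by the skeleton, the seed and the earlier scans.

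Apply Proposition 3 to the stretches in order. The joint law of skeleton, seed and scans changes in total variation by at most $CJ\sqrt{\eta(s)}+o(1)$. Indeed, each $g$ depends only on the skeleton, and its mean tends to zero by Gaussian tail bounds.

(d) *Generate the scans from the ideal sensor, with $M=N$.* The ideal policy draws the $\tau_j$ and the clutter itself. Its report at $\tau_j$, or the absence of one, tells it whether the stretch is dark. For $j=0$ it uses the first sample instead. By the choice of $\varepsilon$, this gives the same decision with probability tending to one.

On $\mathcal E$, the target is reported throughout every stretch that is not dark. The ideal policy can therefore generate the required returns causally, and feed the synthetic scans to the radar policy.

Steps (b)–(d) change the joint law of skeleton, seed and scans by at most

$$2\Pr(\mathcal E^c)+CJ\sqrt{\eta(s)}+o(1).$$

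Replace $x$ in the cost by the piecewise constant path defined by the skeleton. The resulting error vanishes as $J\to\infty$. The new cost is a function of skeleton, seed and scans, and has uniformly bounded second moment. So its expectation changes by at most a constant times the square root of the last display.

Let $N\to\infty$, then $s\to\infty$, then $J\to\infty$. All estimates are uniform in the radar policy, so

$$V[\{\mu>1-3\varepsilon\}]\le\liminf_N V_N(\vartheta).$$

Together with the first paragraph of the proof, this gives (19). A monotone function has at most countably many jumps. ∎

**Remark 1:** The limit depends on the clutter density, the measurement errors and the power only through $\mathcal C_\vartheta$. Steps 1–4 show that, at continuity points of $V$, it is asymptotically lossless to separate the processing of clutter from the choice of trajectory. Taking $\mathcal R$ to be a single path gives the limiting error of the optimal Bayesian filter.

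## V. Case studies and discussion

### A. Case 1: impact of T2R geometry on coverage

From (6), $\det(H\Sigma_tH^T)=(\det H^{\rm p})^2|H^{\rm v}|^2t^7/36$. By (3),

$$G\le\frac{6\,\zeta(7/2)}{(4\pi)^{3/2}}\cdot\frac{R_R\sigma_d\sigma_\theta\sigma_v}{4\cos^3(\beta/2)},$$

where $\zeta$ is the Riemann zeta function. Lemma 2 therefore gives

$$P_c\ge\min\Big\{1,\sqrt{R_*/R_R}\Big\},\qquad R_*=\frac{26\,\lambda\cos^3(\beta/2)}{\sigma_d\sigma_\theta\sigma_v}.\tag{20}$$

**No point with $R_R\le R_*$ is covered, at any transmit power.** Clutter that is uniform in range and bearing is dense per unit area near the receiver, while the target's process noise is unchanged.

This radius is correct within a factor of four. Predict the state from the last two measured positions. As $\Psi\to\infty$, the prediction error covariance on each axis tends to

$$\begin{bmatrix}2/3&5/6\\5/6&4/3\end{bmatrix}.$$

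The Kalman filter does at least as well, so $\limsup\det\Xi\le\frac7{54}(\det H^{\rm p})^2|H^{\rm v}|^2$. Then (14) gives $\limsup P_c^5\le3.4R_*/R_R$. Every point with $\chi=1$ and $R_R\ge4R_*$ is thus covered at all sufficiently high powers.

### B. Case 2: comparison with the PCRLB and IPCRLB

In cell units, the bounds of [1], [3] obey

$$J_k=(\Sigma_1+FJ_{k-1}^{-1}F^T)^{-1}+J_k^Z.$$

The term $J_k^Z$ is at least a positive information reduction factor times the clutter-free information. Fix a receiver path and a continuous nominal target path along which $\chi>0$. Then $J_k^Z\succeq c\operatorname{diag}(I_2,0)$, whether it is evaluated on this path or averaged over the prior.

Two position measurements determine the state with bounded error, so $J_k^{-1}$ is bounded for $k\ge2$. In physical units both bounds are therefore $O(1/N)$, for every fixed $\lambda$ and $\vartheta$.

Now take $\lambda$ so large that $R_R\le R_*$ throughout $\mathcal K$. Coverage is empty at every power, and Theorem 2 gives

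$$V_N(\vartheta)\to\int_0^1\operatorname{tr}\operatorname{Cov}x(t)\,dt\qquad\text{for every }\vartheta.$$

The bounds tend to zero, although the best closed-loop system does asymptotically no better than one that ignores its radar.

### C. Case 3: steering the receiver toward the target

The optimizing controllers compared in [1] move the receiver toward the target. Consider such a move along the line of sight, from $R_R=4R_*$ to $R_R=R_*$, with $\chi=1$ and high power. The angle $\beta$ is unchanged. The SNR rises sixteenfold, $P_d$ rises, and all three error variances fall. Nevertheless, Case 1 shows that the target passes from inside the coverage to outside it.

These conclusions are asymptotic, and no rate of convergence is proved. They concern the measurement model above, in which returns carry no amplitude information. Theorem 2 reduces trajectory control to the ideal-sensor problem, but does not solve that problem in closed form.

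## VI. Conclusion

Under Assumptions 1–3, and outside a countable set of transmit powers, a controlled bistatic radar in clutter has the same limiting optimal MSE as an ideal sensor with coverage $\{P_d>P_c\}$. The coverage is determined one geometry at a time, and feedback through the receiver trajectory cannot enlarge it. It excludes a zone around the receiver at every power, a loss that the PCRLB does not register.

## Appendix A. Proof of Proposition 1

Put $p=5/4$. For complex $z$, let $B_n^z(A)$ be the polynomial obtained by setting $a=zP_c(\gamma)$. All bounds below are uniform in $\gamma\in\Gamma$.

**Step 1: interpolation.** By (17), there is $r_0\in(0,1)$ with $e_p(zw)\le e_p(w)$ whenever $|z|\le r_0$. It follows that every complex random variable $Y$ satisfies

$$\|zY+(1-z)\mathbb EY\|_p\le\|Y\|_p.$$

To see this, write $Y=(1+w)\mathbb EY$ when the mean is nonzero; the case of zero mean is immediate. By convexity, the inequality extends to the convex hull $\Omega$ of the disc and the point 1. Applying it to each scan in turn gives

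$$\|B_n^{zu}(A)\|_p\le\|B_n^u(A)\|_p,\qquad z\in\Omega,\ 0\le u\le1.\tag{A-1}$$

Next, let $\Delta$ be the difference of two independent bridges. Then

$$\mathbb E|B_n^z(A)|^2\le\mathsf E\prod_{k\in A}\big(1+C|z|^2e^{-c|\Delta_k^{\rm p}|^2}\big).$$

For $k<k'<n$, given $\Delta_k$, each coordinate of $\Delta^{\rm p}_{k'}$ has variance

$$\frac{2(k'-k)^3(n-k')^3}{3(n-k)^3}\ge\frac1{12}\min\{k'-k,n-k'\}^3.$$

Expand the product for $A=[s,n-s]$, and condition successively. The sum over the first time contributes at most $C|z|^2s^{-2}$. Each later sum contributes at most $C|z|^2$. Hence, for some $r_1\in(0,r_0)$,

$$\|B_n^z([s,n-s])-1\|_2\le s^{-1},\qquad\|B_n^z\|_2\le C,\qquad|z|\le r_1.\tag{A-2}$$

Fix $\rho\in(r_1,1)$ with $\rho^3\ge\rho_0$. In the interior of $\Omega$ with the disc $|z|\le r_1$ removed, let $\omega\in(0,1)$ be the harmonic measure of the inner circle, seen from $\rho$. Define $q\in(p,2)$ by $1/q=\omega/2+(1-\omega)/p$.

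For a random polynomial $Y(z)$, the function $\log|Y|$ is subharmonic. Apply Jensen's inequality on each boundary component, and then Hölder's inequality in the clutter. This gives

$$\|Y(\rho)\|_q\le\sup_{|z|=r_1}\|Y(z)\|_2^{\omega}\ \sup_{z\in\Omega}\|Y(z)\|_p^{1-\omega}.\tag{A-3}$$

Take $Y(z)=B_n^z([s,n-s])-1$. Since $f_p(P_c,\gamma)=0$, (12), (A-1) and (A-2) bound the right side by $2s^{-\omega}(2n/s)^4$. With $\epsilon=\omega/12$, we obtain for large $n$

$$\|B_n^\rho([s,n-s])\|_p\le2\qquad\text{if }n^{1-2\epsilon}\le s\le n/2.\tag{A-4}$$

**Step 2: deleting an interval of scans.** Set $a=\rho P_c$. Let $\varphi(A)$ denote either $\mathbb EW_n(A)^p$ or $\mathbb EB_n(A)^p$.

For $1\le p\le2$, the functional $Y\mapsto\mathbb EY^p-(\mathbb EY)^p$ is convex on nonnegative random variables [16]. Apply this to the average over scan $k$. By (F2) and Jensen's inequality, the increment $\varphi(A\cup\{k\})-\varphi(A\setminus\{k\})$ is nonnegative and increases with $A$.

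Let $A_u$ retain each scan independently with probability $u$. Let $m(u)$ be the mean of $\varphi(A_u)$, and let $d_k(u)$ be the mean increment at $k$. Then $m'(u)=\sum_kd_k(u)$ is nondecreasing. For $u<u'<1$, it follows that

$$\sum_kd_k(u)\le\frac{m(u')}{u'-u}.$$

Deleting an interval $I$ lowers $m(u)$ by at most $\sum_{k\in I}d_k(u)$. Among any $j$ disjoint intervals, one therefore satisfies

$$m(u)\le\mathrm E\,\varphi(A_u\setminus I)+\frac{m(u')}{j(u'-u)}.\tag{A-5}$$

Let $m_n^W(u)$ and $m_n^B(u)$ be the suprema of $m(u)$ over $\Gamma$ in the two cases. Define

$$\kappa^W(u)=\limsup_n\frac{\log m_n^W(u)}{\log n},$$

and define $\kappa^B$ likewise. Both lie in $[0,5]$ by (12).

**Step 3: free end state.** Choose a number of order $n^{\epsilon/2}$ of disjoint intervals $I=(t,t+s]$ inside $(0,n^{1-\epsilon/2}]$, with $s=\lceil n^{1-\epsilon}\rceil$. Conditioning on the first $t$ scans and using (F1) and (F2) gives

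$$\|W_n(A\setminus I)\|_p\le\|W_t(A\cap[1,t])\|_p\ \|W_{n-t}([s,n-t])\|_p.$$

In the last factor, extend the path by $s$ unobserved steps and condition on its end state. Then (A-4), with length $n-t+s$, bounds that factor by 2. So (A-5) yields

$$m_n^W(u)\le4m^W_{\lfloor n^{1-\epsilon/2}\rfloor}(u)+C_{u,u'}\,n^{-\epsilon/2}m_n^W(u').$$

Consequently

$$\kappa^W(u)\le\max\{(1-\epsilon/2)\kappa^W(u),\ \kappa^W(u')-\epsilon/2\}.$$

If $\kappa^W(u)>0$, then $\kappa^W(u')\ge\kappa^W(u)+\epsilon/2$ for every $u'\in(u,1)$. Iterating contradicts $\kappa^W\le5$. Hence $\kappa^W=0$ on $(0,1)$.

**Step 4: fixed end state.** Fix $\delta\in(0,1)$. Choose a number of order $n^\delta$ of disjoint intervals of length $s=\lceil n^{1-\delta}\rceil$ inside $(0,n/2]$. Bound the transition density across $I$ by $c_*s^{-4}$.

Then $B_n(A\setminus I)$ is at most $(n/s)^4$ times a product of independent factors. These are a forward free-end likelihood ratio, a backward one, and possibly $\Lambda_n(0)$. The backward ratio has the law of a forward one, by time reversal and reflection of the Doppler coordinate. Thus

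$$m_n^B(u)\le Cn^{5\delta}m_n^W(u)^2+C_{u,u'}\,n^{-\delta}m_n^B(u').$$

This gives $\kappa^B(u)\le\max\{5\delta,\kappa^B(u')-\delta\}$. The same iteration gives $\kappa^B\le5\delta$, and so $\kappa^B=0$.

By (F3), $\|B_n^{\rho^2}\|_p^p\le m_n^B(\rho)=n^{o(1)}$. Apply (A-1)–(A-3) to $Y(z)=B_n^{z\rho^2}$ to get $\|B_n^{\rho^3}\|_q=n^{o(1)}$. Monotonicity in $a$ finishes the proof. ∎

## Appendix B. Proof of Proposition 2

Let $X,X'$ be independent bridges with the given end states, and put $\Delta=X'-X$. This is a bridge from 0 to 0 of the chain with covariance $2\Sigma_t$. Its transition density satisfies $\hat K_t\le\hat K_t(0,0)=\hat c\,t^{-4}$.

Two paths may meet in position with very different velocities. Such crossings need separate treatment, because they are more frequent than meetings in the full state.

**Step 1: fast crossings.** For a radius $R$, define

$$\Upsilon(y)=c_1e^{-c_2|y^{\rm p}|^2}1\{|y|>R\},\qquad\mathcal T\phi(x)=\sum_{t\ge1}\int\hat K_t(x,y)\Upsilon(y)\phi(y)\,dy.$$

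For any $c>0$, Gaussian integration gives

$$\int\hat K_t(x,y)e^{-c|y^{\rm p}|^2}dy\le Ct^{-3}\exp\big(-c'|x^{\rm p}+tx^{\rm v}|^2/t^3\big).$$

Hence $\mathcal T1\le C$. Dominated convergence in the sum over $t$ also gives

$$\delta_R:=\sup_{|y|>R}e^{-c_2|y^{\rm p}|^2/2}\,\mathcal T1(y)\to0\qquad(R\to\infty).$$

Thus $\mathcal T^21\le C\delta_R$. Fix $R$ so that this is at most $1/4$. Then $\mathcal T^i1\le C2^{-i}$ for all $i$.

We claim that, for all $x,y,t$,

$$\hat K_t(x,y)\,\mathsf E\Big[\prod_{0<k<t}(1+\Upsilon(\Delta_k))\Bigm|\Delta_0=x,\ \Delta_t=y\Big]\le Ct^{-4}.\tag{B-1}$$

Expand the product. A term with $i$ factors has $i+1$ time gaps, and one of them has length at least $t/(i+1)$. Bound the density across this gap by $\hat c\,(i+1)^4t^{-4}$.

Sum and integrate the earlier factors forward from $x$, and the later factors backward from $y$. By time reversal, both chains are bounded by powers of $\mathcal T$. The total is at most $Ct^{-4}\sum_i(i+1)^52^{-i}$, which proves (B-1).

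Now restrict the factors to $[s,n-s]$. In every nonconstant term, at least one of the two chains is nonempty and starts with a step of length at least $s$. That step contributes $C\sum_{t\ge s}t^{-3}$. Therefore

$$\mathsf E\prod_{k=s}^{n-s}(1+\Upsilon(\Delta_k))\le1+Cs^{-2}.\tag{B-2}$$

**Step 2: close encounters.** Put $\alpha=q-1$ and $\Lambda(X)=\prod_k\Lambda_k(X_k)$. Then

$$\mathbb EL^q=\mathbb E\,\mathsf E_X\Big[1_{\mathcal G}(X)\Lambda(X)\big(\mathsf E_{X'}1_{\mathcal G}(X')\Lambda(X')\big)^\alpha\Big].$$

Let $t_1$ be the first $k\in[s,n-s]$ with $|\Delta_k|\le R$. Let $t_{i+1}$ be the first such $k\ge t_i+\ell$. Split the inner expectation according to $\mathbf t=(t_1,\dots,t_j)$, where $j\ge0$. Since $(\sum y_i)^\alpha\le\sum y_i^\alpha$, we get $\mathbb EL^q\le\sum_{\mathbf t}T(\mathbf t)$. Here $T(\mathbf t)$ has the indicator of $\mathbf t$ inside the power.

Fix $\mathbf t$. Its indicator does not involve states inside the open windows $(t_i,t_i+\ell)$. For both paths, weaken $\mathcal G$ to the requirement that the end states of these windows lie in $\mathcal D$. Then integrate out the window interiors. Each path now carries a time-ordered product of single-scan factors and window factors.

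Remove these factors from last to first, conditioning on the past each time. In each step, the inner average is an integral against a finite positive measure $\nu$ determined by the past.

For a single scan, apply Jensen's inequality under the probability with conditional density $\Lambda_k(X_k)$. By (10),

$$\mathbb E\Big[\Lambda_k(X_k)\Big(\int\Lambda_k(X'_k)\,d\nu\Big)^\alpha\Bigm|\mathcal F_{k-1}\Big]\le\Big(\int\big(1+c_1e^{-c_2|\Delta_k^{\rm p}|^2}\big)d\nu\Big)^\alpha.$$

For window factors $B$ and $B'$, the inequalities of Hölder and Minkowski give

$$\mathbb E\Big[B\Big(\int B'\,d\nu\Big)^\alpha\Bigm|\mathcal F_{t_i}\Big]\le b\Big(\int d\nu\Big)^\alpha.$$

The replacement factors do not depend on the scans, so the procedure can be iterated even under feedback.

Every single scan in $[s,n-s]$ is either some $t_i$ or has $|\Delta_k|>R$. A final use of Jensen's inequality, in $X$, gives

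$$T(\mathbf t)\le b^j\Big((1+c_1)^j\,\mathsf E\Big[\prod_{k=s}^{n-s}(1+\Upsilon(\Delta_k))\prod_{i=1}^j1\{|\Delta_{t_i}|\le R\}\Big]\Big)^\alpha.$$

**Step 3: summation.** The term $j=0$ is bounded by (B-2). For $j\ge1$, put $t_0=0$ and $t_{j+1}=n$. Apply (B-1) between consecutive $t_i$, and divide by $\hat K_n(0,0)$. This gives

$$T(\mathbf t)\le(C_1b)^j\Big(n^4\prod_{i=0}^j(t_{i+1}-t_i)^{-4}\Big)^\alpha,$$

where $C_1$ depends only on $c_1,c_2$.

The longest gap has length at least $n/(j+1)$, so it cancels $n^4$ at a cost of at most $(j+1)^4$. It has $j+1$ possible locations. The other gaps all have length at least $\ell$, and one of them has length at least $s$. Summing over them freely bounds the terms with $j\ge1$ by

$$\sum_{j\ge1}(j+1)^5(C_1b)^j\sigma(s)\sigma(\ell)^{j-1}.$$

With $c_0=1/(2C_1)$, this is at most $Cb\,\sigma(s)$. ∎

## Appendix C. Proof of Proposition 4

The set $\mathcal K_1=\{\mu\ge1+\varepsilon/2\}$ is compact and lies in the interior of $\mathcal K$. If it is empty, always output $\varnothing$. Otherwise $P_d$ is bounded away from 0 and 1 on it, and $f_{5/4}>0$ there. By Lemma 1, there are $p\in(1,5/4)$ and $f_0>0$ with $f_p\ge f_0$ on $\mathcal K_1$.

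Put $\alpha=p-1<1/4$, and choose $\eta>0$ with $(4+2\eta)\alpha<1-\eta$. Set $m=\lceil\log^2N\rceil$ and $U=N^{4+\eta}$. Call a quantity *negligible* if it decays faster than every power of $N$.

**Step 1: a test for a frozen geometry.** Let $\tau$ be the first time that $W_k\ge U$, capped at $m$. The test raises an alarm on $\mathcal A=\{W_\tau\ge U\}$.

Put $b_n=\mathbb EW_n^p$. By (F1) and Jensen's inequality, $b_n\le\mathbb E[W_\tau^pb_{n-\tau}]$ for $n\ge m$. If $\mathbb E[W_\tau^pe^{-f_0\tau/2}]\le1$, induction would give $b_n=O(e^{f_0n/2})$. This contradicts $f_p\ge f_0$, so that expectation exceeds 1.

The contribution of $\mathcal A^c$ is at most $U^pe^{-f_0m/2}$, which is negligible. Let $\mathbb P_1$ be the frozen law with a target started at 0, with expectation $\mathbb E_1$. Let $\mathbb P_0$ be the clutter law. For large $N$,

$$\mathbb E_1[W_\tau^\alpha;\mathcal A]=\mathbb E[W_\tau^p;\mathcal A]\ge\tfrac12.$$

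We have $W_\tau\le U\max_{k\le m}W_k/W_{k-1}$. Also, $\mathbb E_1(W_k/W_{k-1})^i\le\mathbb E\Lambda_k^{i+1}\le C_i$ for every $i$. So the event that this maximum exceeds $N^\eta$ contributes negligibly. It follows that

$$\mathbb P_1(\mathcal A)\ge\tfrac14(UN^\eta)^{-\alpha}\ge N^{-1+\eta},\qquad\mathbb P_0(\mathcal A)\le\mathbb P_1(\mathcal A)/U.$$

Discard alarms with an independent coin, so that

$$\mathbb P_1(\mathcal A)=N^{-1+\eta},\qquad\mathbb P_0(\mathcal A)\le N^{-5}.\tag{C-1}$$

Finally, before running the test, replace all data outside the ball $\mathbb B=\{|z|\le m^2\}$ by fresh clutter. This leaves $\mathbb P_0(\mathcal A)$ unchanged. It changes $\mathbb P_1(\mathcal A)$ negligibly, since the returns have standard deviation $O(m^{3/2})$.

**Step 2: a bank of tests.** Use $\lfloor N^{1-\eta/2}\rfloor$ consecutive windows of $m$ scans, ending at scan $\lfloor tN\rfloor$. At the start $k$ of a window, take every $u\in N^{-\eta/16}\mathbb Z^4$ such that

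$$y=(S_N^{-1}u,r(k/N))\in\mathcal K_1.$$

There are $O(N^{4+\eta/4})$ such points. For each, run the frozen test for $y$, after recentering scan $k+i$ at $D_Nh(S_N^{-1}F^iu,r((k+i)/N))$. Output $S_N^{-1}u$ for the first alarm in a fixed ordering, or $\varnothing$ if there is none.

Put $Y_i=X_{k+i}-F^iX_k$. Except with negligible probability, $|Y_i|\le m^2$ throughout all windows.

**Step 3: false alarms.** Condition on such a target path and on the scans before a window. Suppose $|X_k-u|\ge N^{1/4}$. By (4), a target return has negligible probability of falling in $\mathbb B$ unless

$$|(X_{k+i}-F^iu)^{\rm p}|\le Cm^2.$$

If this held for two values of $i$, we would have $|X_k-u|\le Cm^3$. So it holds for at most one scan.

The conditional density of that scan in $\mathbb B$, relative to clutter, is at most $1+C$ times its number of points in $\mathbb B$. This number is $O(m^6)$ except with negligible probability. By (C-1), the test at $u$ raises an alarm with probability $O(m^6N^{-5})$.

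There are $O(N^{5-\eta/4})$ tests in all. Hence, with probability tending to one, every alarm satisfies $|S_N^{-1}u-x(k/N)|\le N^{-1/4}$. Since $k/N\to t$ uniformly over the windows, continuity of the target path proves assertion 1.

**Step 4: detection.** Condition on the target and the data up to the start of a window. Suppose the margin there is at least $1+3\varepsilon/4$. For large $N$, the grid point $u$ nearest to $X_k$ is tested. The process $Y$ has the law of the frozen target path.

On $\max_i|Y_i|\le m^2$, (7) shows that the recentered return has mean $H(y)Y_i+O(N^{-c})$. Its SNR and detection probability differ from the frozen values by $O(N^{-c})$, because $\chi$ and the receiver path are Lipschitz. So each outcome, whether a miss or a return in $\mathbb B$, has conditional density $1+O(N^{-c'})$ relative to the frozen model.

Multiplying over the $m$ scans shows that the alarm probability is at least $N^{-1+\eta}/3$. The probability that every window starts with this margin and no alarm occurs is therefore at most

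$$\big(1-N^{-1+\eta}/3\big)^{\lfloor N^{1-\eta/2}\rfloor}\to0.$$

Uniform continuity of $\mu$, continuity of the target path and Assumption 1 now give assertion 2. ∎

## References

[1] Y. Shi, Y. Zhang, L. Fu, D. Peng, Q. Lu, J. W. Choi and A. Farina, "Improved PCRLB for radar tracking in clutter with geometry-dependent target measurement uncertainty and application to radar trajectory control," arXiv:2410.05883, 2024.

[2] P. Tichavský, C. H. Muravchik and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[3] X. Zhang, P. Willett and Y. Bar-Shalom, "Dynamic Cramér–Rao bound for target tracking in clutter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

[4] S. Schoenecker, P. Willett and Y. Bar-Shalom, "Can this target be tracked?" in *Proc. Int. Conf. Information Fusion*, 2015.

[5] C. R. Offer, "Phase transition in Bayesian tracking in clutter," in *Proc. Int. Conf. Information Fusion*, 2018.

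[6] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: inferring a random walk from noisy images," arXiv:2404.07263.

[7] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144.

[8] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562.

[9] S. Junk and H. Lacoin, "Coincidence of critical points for directed polymers for general environments and random walks," arXiv:2502.04113.

[10] S. Junk and H. Lacoin, "The near-critical behavior for directed polymers in dimensions $d\ge3$," arXiv:2612.34815.

[11] Z. Zhang and P. Tokekar, "Non-myopic target tracking strategies for state-dependent noise," arXiv:1611.02343.

[12] B. O. Koopman, *Search and Screening*, OEG Report 56, 1946.

[13] S. Junk, "Stability of weak disorder phase for directed polymer with applications to limit theorems," arXiv:2105.04082.

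[14] M. Birkner, "A condition for weak disorder for directed polymers in random environment," *Electron. Commun. Probab.*, vol. 9, 2004.

[15] B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli, "Fractional moment bounds and disorder relevance for pinning models," *Commun. Math. Phys.*, vol. 287, 2009.

[16] R. Latała and K. Oleszkiewicz, "Between Sobolev and Poincaré," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1745, 2000.

[17] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.
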